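# Resource Dimensioning and Standby Placement against Any Number of Site Failures in Mobile Edge Clouds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shared hot standbys protect edge services at low cost, but the known guarantee for dimensioning them covers one node failure and services of equal size. We consider failures of entire sites, services of arbitrary size, and an individual resilience level $k_f$ for each service $f$. Any number of nodes may be opened at a site, idle standbys occupy no cores, and standbys are activated with knowledge of the failed sites. Let $\rho$ be the ratio of the largest to the smallest base energy consumption per core, and let $\omega$ be the largest node capacity. We give a randomized polynomial-time algorithm that places exactly $k_f$ standbys for each stateful service, meets all latency and capacity constraints, and never moves a surviving instance. Its expected energy consumption is $O(\rho+\log\omega)$ times that of the best design that may freely migrate all services after a failure. The ratio is independent of the number of failures. It is optimal up to a constant factor, assuming the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP. We also show that a standby design within a factor $O(\rho)$ of free migration always exists.**

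## I. Introduction

Mobile edge computing (MEC) hosts virtualized services (VSs) at small sites close to their users. An operator has to decide how much hardware to install at each site and where to run each VS. Latency requirements couple these decisions, because each VS can use only some of the sites.

Zhao and Dán [1] added availability requirements to this task and called it the resource dimensioning and placement (RDP) problem. In their model a stateful VS streams its state to a secondary instance, which needs a core only after the primary instance fails. Secondary instances can therefore share spare capacity. For unit-size VSs and a single node failure they obtain the approximation ratio $3H_{|\mathcal F|}$, where $\mathcal F$ is the set of VSs and $H_n$ is the harmonic number.

Their guarantee rests on the option of opening a spare node at the site of the primary. That node does not help when the whole site loses power or connectivity. Protection against $k$ site failures is harder, since a failure destroys all the capacity installed at a site and the number of scenarios is exponential in $k$. Reserving capacity for each VS at $k+1$ sites is safe, but it can waste a factor of order $k$. For example, $k$ unit-size VSs that can all use the same $2k$ sites need only $2k$ cores.

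This raises two questions. Can shared spare capacity be dimensioned efficiently, with a loss that does not grow with $k$? And what does the standby architecture itself cost? It confines each VS to $k+1$ sites chosen in advance, whereas an ideal system could move every VS after seeing the failure.

We answer both questions in terms of two hardware parameters: the spread $\rho$ of the base energy consumption per core, and the largest node capacity $\omega$. As in [1], the number of nodes at a site is unrestricted and idle secondary instances need no cores. The choice of which secondary instance to activate may depend on the set of failed sites. Our results are as follows.

- A randomized polynomial-time algorithm finds a standby design whose expected cost is $O(\rho+\log\omega)$ times the optimum with free migration (Theorem 2). Sizes, latency constraints, execution energies and resilience levels are arbitrary.
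- Both terms are necessary. The term $\log\omega$ is forced by NP-hardness, and the term $\rho$ by the Small Set Expansion Hypothesis (Theorem 1).
- The best standby design costs $O(\rho)$ times the optimum with free migration (Theorem 3). For hardware of comparable efficiency, pre-placed standbys thus lose only a constant factor, however many sites may fail.

The results are analytical, and the constants are large and not optimized.

Section II discusses earlier work, and Section III defines the problem. Section IV proves the lower bounds. Section V develops and analyzes the algorithm, and Section VI concludes.

## II. Related Work

Our starting point is [1], which names heterogeneous resource requirements as an open extension. Its bound does not depend on $\rho$ and refers to the optimum for one node failure, so our results do not imply it. Theorem 1 shows that a dependence on $\rho$ is unavoidable for arbitrary numbers of site failures, under the stated hypothesis. Spare capacity for data center failures has also been planned through optimization models [2]–[4]. We are not aware of an earlier approximation ratio for this dimensioning problem that is independent of the number of failed sites.

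Robust assignment is closely related. For machines that run one job each and a single machine failure, [5] gives a logarithmic approximation, and the ratio 1.75 for unit costs. The bulk-robust framework [6] allows larger failure sets, but lists them explicitly. Recent work treats $k$ failures for matroid bases [7] and for online resource acquisition [8]. There each failure removes one unit of capacity. In our problem the loss depends on the design.

Fault-tolerant capacitated center problems [9], [10] include a variant in which only the clients of failed centers move. Their algorithms relax distances in a metric, and for general capacities [10] assumes a constant number of failures. We keep the latency constraints exact, and the number of failures is part of the input.

Several of our tools are classical. With unit demands and capacities, tolerance to $k$ failures is Hall's condition with surplus $k$, and an edge-minimal graph with this surplus has $k+1$ edges per client [11, Sec. 1.3]. Lemma 2 is a weighted counterpart in which all but one of these edges are prescribed. Its rounding combines the forest argument of [12] with chains of tight sets, as used in [13]. We also use Dilworth truncation and polymatroid intersection [14], density decompositions in the spirit of [15], and boosting [16]. The main new steps are the comparison with free migration in Lemma 1, the resulting linear program, and its analysis in Lemma 5.

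## III. System Model and Problem Formulation

### A. Edge Computing Infrastructure

Let $\mathcal L$ be a set of $m$ sites. A *configuration* $e\in\mathcal E$ is a node type available at a site $l(e)$. A node of configuration $e$ has $\omega_e\in\mathbb Z_{>0}$ cores and base energy consumption $p_e>0$. Any number of nodes of each configuration may be opened. We define

$$\omega=\max_e\omega_e,\qquad \rho=\frac{\max_e p_e/\omega_e}{\min_e p_e/\omega_e},$$

and choose the unit of energy so that

$$\omega_e\le p_e\le\rho\,\omega_e. \tag{1}$$

### B. Virtualized Services and Availability

A VS $f\in\mathcal F$ needs $s_f\in\mathbb Z_{>0}$ cores on a single node. Its latency requirement is met by some subset of the sites, on which we make no assumption. Configuration $e$ *can host* $f$ if $l(e)$ is in this subset and $s_f\le\omega_e$. Let $\mathcal F_e$ be the set of VSs that $e$ can host, and let $N(f)=\{l(e):f\in\mathcal F_e\}$. At a fixed site, $\mathcal F_e$ grows with $\omega_e$.

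VS $f$ must remain available whenever at most $k_f\ge0$ sites fail. This requires $|N(f)|\ge k_f+1$, which we assume. There are three classes of VSs, corresponding to those of [1].

- *Non-critical stateless:* $k_f=0$, and there is one primary instance.
- *Stateful:* $k_f\ge1$, and there is one primary instance. These VSs form the set $\mathcal F_n$.
- *Critical:* $k_f\ge1$, and there are $k_f+1$ primary instances at distinct sites.

### C. Placement Model

A *plan* opens nodes and assigns each primary instance to a node that can host it, within the node capacities. We distinguish two ways of handling a set $K\subseteq\mathcal L$ of failed sites.

In a *migration plan*, for every $K$, one instance of every VS with $k_f\ge|K|$ can be packed on the open nodes outside $K$ that can host it. The packing may be computed from scratch.

In a *standby plan*, each $f\in\mathcal F_n$ has a set $T(f)$ of exactly $k_f+1$ sites. One holds its primary instance, and each of the others holds a secondary instance. Call $f\in\mathcal F_n$ *displaced* by $K$ if $k_f\ge|K|$ and its primary instance is in $K$. For every $K$, it must be possible to activate all displaced VSs simultaneously. Each displaced $f$ must use a node that can host it at a site in $T(f)\setminus K$, and may use only cores left free by the primary instances.

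A secondary instance is thus held by a site and may be activated on any suitable node there. For unit-size VSs it can even be tied to one core (Section V-C).

### D. Energy Consumption and Problem Formulation

A primary instance of $f$ on a node of configuration $e$ consumes execution energy $p_{f,e}\ge0$. The *cost* of a plan is the base energy of its open nodes plus the execution energy of its primary instances. The *site-resilient RDP (SRDP) problem* asks for a standby plan of minimum cost, which we denote by $\mathrm{Opt}_{sb}$.

Let $\mathrm{Opt}$ be the minimum cost of a migration plan. We write $s(S)=\sum_{f\in S}s_f$, and similarly for other vectors. Every standby plan is a migration plan, so by (1)

$$s(\mathcal F)\le \mathrm{Opt}\le \mathrm{Opt}_{sb}. \tag{2}$$

## IV. Complexity Analysis

We use two published results.

- Set cover with sets of size at most $B$ is NP-hard to approximate within $\ln B-O(\ln\ln B)$ [17].
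- Assume the Small Set Expansion Hypothesis (SSEH) [18]. For every $\delta>0$, it is NP-hard to distinguish bipartite graphs with $n$ vertices per side that contain $K_{(1/2-\delta)n,(1/2-\delta)n}$ from those that contain no $K_{\delta n,\delta n}$ [19, Lemma 9].

**Theorem 1.** *The following hold for both $\mathrm{Opt}$ and $\mathrm{Opt}_{sb}$, even with unit sizes and zero execution energy.*

*(a) For $\rho=1$, approximation within $\ln\omega-O(\ln\ln\omega)$ is NP-hard.*

*(b) Assume SSEH. For $\omega=1$ and every integer $\rho\ge150$, approximation within $\rho/150$ is NP-hard when the resilience level is part of the input.*

*Proof.* Any sets $N(f)$ can be realized by a backhaul: give each VS its own base station, link it to $N(f)$ with latency one, and set the latency bound to one.

(a) We use a set cover reduction, as in [1]. Each set becomes a site with $\omega_e=p_e=B$. Each element becomes a stateless VS that can use the sets containing it. Both optima equal $B$ times the size of a minimum cover.

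(b) Let $\delta=1/\rho$, and take a bipartite graph with sides $X,Y$ of size $n\ge360$. For $x\in X$, let $\Gamma(x)\subseteq Y$ be its set of non-neighbors. Discard every $x$ with $|\Gamma(x)|>0.6n$. Let $k=\lfloor0.8n\rfloor$, choose a prime $q\in[\rho n,2\rho n]$, and put $D=\rho qn$.

The vertices of $Y$ are *cheap* sites, with $p_e=1$. The points of $\{1,\dots,n\}\times\mathbb F_q\subseteq\mathbb F_q^2$ are *expensive* sites, with $p_e=\rho$. Every node has one core.

Give each remaining $x$ its own $\rho$ slopes from $\mathbb F_q$. For each of the $\rho q$ lines with these slopes, create a stateful VS of resilience level $k$. It can use $\Gamma(x)$ and the points of its line with first coordinates $1,\dots,k+1-|\Gamma(x)|$. It thus has exactly $k+1$ usable sites, more than $0.2n$ of them expensive.

Suppose that the large biclique exists. Then at least $0.4n$ vertices $x$ have $\Gamma(x)$ inside one set of at most $0.6n\le k$ cheap sites. If that set fails, at least $0.4D$ VSs need expensive cores. Hence $\mathrm{Opt}\ge0.4\rho D$.

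Suppose now that there is no $K_{\delta n,\delta n}$. Open $10\rho q+8$ nodes at each cheap site and 18 at each expensive site, at cost at most $29D$. Fix $K$ with $|K|\le k$, and choose a set $S$ of remaining vertices of $X$ that maximizes

$$|S|-10\,|\Gamma(S)\setminus K|.$$

The maximum is nonnegative. If $|S|\ge\delta n$, then $|\Gamma(S)|>0.9n$ and the expression is negative. Thus $|S|<\delta n$. We place the VSs in three groups.

1. By maximality, every $S'$ disjoint from $S$ has $|S'|\le10|\Gamma(S')\setminus K|$. By Hall's theorem, the VSs of the vertices outside $S$ fit on surviving cheap sites, with at most $10\rho q$ per site.
2. Take the VSs of vertices in $S$ that retain at least $0.1n$ expensive sites, and spread each evenly over those sites. A point lies on $\rho$ lines of each vertex, so its load is at most $\delta n\cdot\rho\cdot10/n=10$. Integrality of flows gives an integral assignment with this bound.
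3. Every other VS has lost more than $0.1n$ points. Distinct lines share at most one point, so nine such VSs would imply $|K|>0.9n-36\ge k$. There are therefore at most eight. Each has a surviving usable site, and every site has eight cores left.

This gives a migration plan. Now let $T(f)=N(f)$, and open a second copy of every node for the displaced VSs. The result is a standby plan, so $\mathrm{Opt}_{sb}\le58D$. The gap between the two cases is $\rho/145$. □

## V. Approximation Algorithm based on Hall Surplus

The algorithm replaces the failure scenarios by a counting condition on sets of VSs. We first introduce this condition and prove two properties of it. We then present the algorithm and bound its cost.

### A. Surplus and Sparse Sets of Services

Let $M$ assign a set of sites $M(f)$ to each stateful VS. For nonempty $S\subseteq\mathcal F_n$, define

$$M(S)=\bigcup_{f\in S}M(f),\qquad k(S)=\min_{f\in S}k_f,\qquad g_M(S)=|M(S)|-k(S).$$

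The *surplus* $g_M$ is nondecreasing. It is submodular on intersecting pairs, because $k(S\cup S')=\min\{k(S),k(S')\}$ and $k(S\cap S')\ge\max\{k(S),k(S')\}$. We call $G\subseteq\mathcal F_n$ *$\mu$-sparse for $M$* if

$$s(S)\le\mu\, g_M(S)\quad\text{for all nonempty }S\subseteq G.$$

We use the following facts [14, Chs. 44–48]. Let $g$ be a positive, integer-valued, nondecreasing function on the nonempty subsets of a finite set, submodular on intersecting pairs. Its Dilworth truncation $\hat g(X)$ is the minimum of $\sum_i g(X_i)$ over the partitions of $X$. This is an integer polymatroid rank function, and its polymatroid is

$$P(g)=\{x\ge0:\ x(X)\le g(X)\text{ for all }X\ne\emptyset\}.$$

Given an oracle for $g$, submodular minimization and the ellipsoid method perform all polymatroid computations used below in polynomial time.

Throughout this section, each $f\in\mathcal F_n$ has a set $A(f)\subseteq N(f)$ of exactly $k_f$ sites, called its *anchors*. We use the capacity levels $\lambda_j=2^j$ for $j=0,\dots,J$, where $J$ is the least index with $\lambda_J>s(\mathcal F)$.

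Fix an optimal migration plan. Let $y_l^*$ be its number of cores at site $l$, so that $\sum_l y_l^*\le\mathrm{Opt}$. Let $N^*(f)$ be the set of sites at which it has a node that can host $f$. Necessarily $|N^*(f)|\ge k_f+1$.

The first lemma shows that the VSs that obstruct sparsity can be given extra capacity cheaply, whatever their anchors are.

**Lemma 1.** *Let $M(f)=A(f)\cup N^*(f)$. There are sets $W_0,\dots,W_J\subseteq\mathcal F_n$ with $W_J=\emptyset$ such that $\mathcal F_n\setminus W_j$ is $\lambda_j$-sparse for $M$ for every $j$, and*

$$\sum_j\lambda_j|M(W_j)|\le4\,\mathrm{Opt}.$$

*Proof.* Let $V(\lambda)$ be the maximum of $\sum_{C\in\mathcal C}\big(s(C)-\lambda g_M(C)\big)$ over all families $\mathcal C$ of disjoint nonempty subsets of $\mathcal F_n$, including the empty family. Let $\mathcal C_j$ attain $V(\lambda_j)$, and let $W_j$ be its union. Since $g_M\ge1$, we have $W_J=\emptyset$. Adding a set to $\mathcal C_j$ cannot increase its value, which gives the sparsity claim. Removing a set cannot increase it either, so

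$$s(C)\ge\lambda_jg_M(C)\quad\text{for all }C\in\mathcal C_j. \tag{3}$$

We claim that fewer than $g_M(C)$ sites of $M(C)$ have $y_l^*<\lambda_j$. Otherwise, keep $g_M(C)$ such sites and let the other $k(C)$ sites of $M(C)$ fail. All VSs in $C$ must remain available. Since $N^*(C)\subseteq M(C)$, they have fewer than $\lambda_jg_M(C)$ cores at their disposal, contradicting (3). Consequently,

$$|M(W_j)|\le|\{l:y_l^*\ge\lambda_j\}|+\sum_{C\in\mathcal C_j}g_M(C).$$

Multiply by $\lambda_j$ and sum over $j$. The first terms contribute at most $2\sum_ly_l^*\le 2\,\mathrm{Opt}$. For the second terms, evaluating $\mathcal C_j$ at $\lambda_j/2$ gives

$$\frac{\lambda_j}{2}\sum_{C\in\mathcal C_j}g_M(C)\le V(\lambda_j/2)-V(\lambda_j).$$

These differences telescope, so the second terms contribute at most $2V(1/2)\le2s(\mathcal F)\le2\,\mathrm{Opt}$. □

Next we show that one well-chosen site per VS, in addition to the anchors, nearly preserves sparsity.

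An *option* is a pair $(f,l)$ with $l\in N(f)\setminus A(f)$. For a nonempty set $X$ of options, let $L(X)$ be the union of $A(f)\cup\{l\}$ over $(f,l)\in X$. Let $k(X)$ be the least $k_f$ of a VS involved in $X$, and put

$$g(X)=|L(X)|-k(X).$$

Like $g_M$, this function is nondecreasing and submodular on intersecting pairs, and $g\ge1$. Moreover, if $X$ and $X'$ involve a common VS $f$, then

$$g(X)+g(X')-g(X\cup X')=|L(X)\cap L(X')|-\max\{k(X),k(X')\}\ge k_f-k_f=0. \tag{4}$$

**Lemma 2.** *Let $G$ be $\mu$-sparse for $M$. Suppose that $A(f)\subseteq M(f)\subseteq N(f)$ and $s_f\le\lambda$ for all $f\in G$. In polynomial time one can choose $\varphi(f)\in M(f)\setminus A(f)$ such that $G$ is $(\mu+\lambda)$-sparse for $T(f)=A(f)\cup\{\varphi(f)\}$.*

*Proof.* Let $O_f=\{(f,l):l\in M(f)\setminus A(f)\}$ and $O_S=\bigcup_{f\in S}O_f$. We work on the ground set $O_G$.

*Fractional solution.* By the polymatroid intersection theorem, the maximum of $x(O_G)$ subject to $x\in\mu P(g)$ and $x(O_f)\le s_f$ for all $f$ equals

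$$\min_{S\subseteq G}\ \big\{\mu\hat g(O_S)+s(G\setminus S)\big\}.$$

By (4), parts of an optimal partition of $O_S$ that involve a common VS can be merged. We may thus assume that the parts are sets $O_{S_i}$. As $g(O_{S_i})=g_M(S_i)$, sparsity gives $\mu\hat g(O_S)\ge s(S)$. Hence the polytope

$$\{x\in\mu P(g):\ x(O_f)=s_f\text{ for all }f\in G\}$$

is nonempty. Let $x$ be a vertex of it, with support $Y$.

*Structure of the vertex.* The sets $X\subseteq Y$ with $x(X)=\mu\hat g(X)$ are closed under union and intersection. Take a maximal chain $\emptyset=X_0\subset\dots\subset X_t$ of such tight sets, and put $X_{t+1}=Y$. Call the differences $X_i\setminus X_{i-1}$ *cells*. By maximality of the chain, every tight subset of $Y$ is a union of cells. By monotonicity, every tight subset of $O_G$ meets $Y$ in a tight set.

Form a bipartite multigraph between VSs and cells, with one edge for each option in $Y$. Along a cycle, we could alternately increase and decrease $x$ by a small amount, in either direction. This would preserve every $x(O_f)$ and every cell sum, and hence all tight constraints. Since $x$ is a vertex, the multigraph is a forest.

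*Rounding.* Root each tree at a cell. A VS with one edge chooses that option. Every other VS chooses an option leading to a child cell, and we let $I$ be the set of these latter choices. This defines $\varphi$, and $I$ contains at most one option from each cell.

For an option $o\in X_i\setminus X_{i-1}$ we have

$$\mu\hat g(X_{i-1}\cup\{o\})\ge x(X_{i-1})+x_o>\mu\hat g(X_{i-1}).$$

By integrality, adding $o$ to $X_{i-1}$ increases $\hat g$ by at least one. By submodularity, the same holds for any subset of $X_{i-1}$. Adding options in the order of their cells shows that $\hat g(I')\ge|I'|$ for all $I'\subseteq I$. Thus $\mathbf 1_I\in P(g)$.

Let $x'$ put weight $s_f$ on the chosen option of each $f$. Then $x'\le x+\lambda\mathbf 1_I$, so $x'\in(\mu+\lambda)P(g)$. The constraint for the chosen options of $S$ reads $s(S)\le(\mu+\lambda)g_T(S)$. □

### B. Approximation Algorithm

We refer to the following procedure as the surplus-based dimensioning (SBD) algorithm.

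> **Algorithm 1: SBD**
> 1. Place the primary instances and choose the anchors (Lemma 3).
> 2. Solve (LP) and assign a capacity level to each stateful VS (Lemma 4).
> 3. Sample configurations and form the candidate sets $M(f)$ (Lemmas 5 and 6).
> 4. For each level, choose the last sites $\varphi(f)$ (Lemma 2).
> 5. Open a pool of spare nodes at each site in use (Proposition 1).

**Primary instances and anchors:** This step uses standard covering arguments, and its proof is in the appendix.

**Lemma 3.** *In randomized polynomial time one can place all primary instances and find a set $H_0\subseteq\mathcal E$ with the following properties. The set $H_0$ contains the configurations used by the primary instances. For every $f\in\mathcal F_n$, it contains configurations that can host $f$ at $k_f+1$ distinct sites. The cost of the primary placement plus $p(H_0)$ is $O(\rho+\log\omega)\,\mathrm{Opt}$ in expectation.*

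For each $f\in\mathcal F_n$, choose $k_f+1$ sites at which $H_0$ can host $f$, including the site of its primary instance. Call one of the non-primary sites $h_f$, and let the other $k_f$ sites form $A(f)$.

**Capacity levels:** Let $Z$ be the set of vectors $z\in\mathbb R_{\ge0}^{\mathcal E}$ with $\sum_{e:l(e)=l}z_e\le1$ at every site $l$. We solve

$$\text{minimize}\quad\sum_ep_ez_e+\sum_{l,j}\lambda_ju_{l,j} \tag{LP}$$

subject to $z\in Z$, $u\ge0$, $0\le w_{f,j}\le1$, $w_{f,J}=0$, $u_{l,j}\ge w_{f,j}$ for $l\in A(f)$, and

$$\sum_{f\in S}s_f(1-w_{f,j})\le\lambda_j\big(|A(S)|-k(S)\big)+\sum_{e:\,l(e)\notin A(S)}z_e\min\{\lambda_j,s(S\cap\mathcal F_e)\} \tag{5}$$

for all $j$ and all nonempty $S\subseteq\mathcal F_n$. The variable $w_{f,j}$ indicates that $f$ needs a level above $j$.

**Lemma 4.** *For any anchors, (LP) can be solved in polynomial time, and its value is at most $5\,\mathrm{Opt}$.*

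*Proof.* To separate (5) for a fixed $j$ and $z\in Z$, put $\psi_l(S)=\sum_{e:l(e)=l}z_e\min\{\lambda_j,s(S\cap\mathcal F_e)\}$. This function is nondecreasing, submodular and at most $\lambda_j$. The right side of (5) equals

$$\sum_l\min\big\{\lambda_j,\ \lambda_j|\{f\in S:l\in A(f)\}|+\psi_l(S)\big\}-\lambda_jk(S),$$

which is submodular on the sets containing any fixed VS. The left side is modular. Submodular minimization therefore separates (5), and the ellipsoid method applies.

For the bound, let $z^*\in Z$ indicate one largest configuration opened at each site used by the optimal migration plan. Then $\sum_ep_ez_e^*\le\mathrm{Opt}$. With the sets of Lemma 1, let $w_{f,j}$ indicate $f\in W_j$, and let $u_{l,j}$ indicate $l\in M(W_j)$. The objective is at most $5\,\mathrm{Opt}$, and it remains to verify (5).

Fix $S$ and $j$. Call a configuration with $z_e^*=1$ and $l(e)\notin A(S)$ *light* if $s(S\cap\mathcal F_e)<\lambda_j$, and *heavy* otherwise. Let $b$ be the number of heavy configurations. Delete from $S\setminus W_j$ all VSs that a light configuration can host. The light terms in (5) pay for the deleted VSs.

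If the remainder $S'$ is nonempty, then $M(S')$ contains only sites of $A(S)$ and sites of heavy configurations. By Lemma 1,

$$s(S')\le\lambda_jg_M(S')\le\lambda_j\big(|A(S)|+b-k(S)\big).$$

The final bound also holds if $S'$ is empty, since $|A(S)|\ge k(S)$. This proves (5). □

Take an optimal solution of (LP). The *level* $j(f)$ is the least $j$ with $\lambda_j\ge s_f$ and $w_{f,j}\le1/2$. Let $G_j$ be the set of VSs of level $j$. For each site, define

$$\Lambda_l=\max_{f:\,l\in A(f)}\lambda_{j(f)},\qquad \sigma_l=\max_{f:\,l\in A(f)}s_f,\qquad \bar u_l=\sum_j\lambda_ju_{l,j},$$

where an empty maximum is zero. If $\lambda_{j(f)}\ge2s_f$, then $w_{f,j(f)-1}>1/2$, and so $u_{l,j(f)-1}>1/2$ at every anchor $l$ of $f$. Hence

$$\Lambda_l\le2\sigma_l+4\bar u_l,\qquad \sum_l\bar u_l\le5\,\mathrm{Opt}. \tag{6}$$

**Sampling of configurations:** A *draw* returns configuration $e$ with probability $z_e/m$, and returns nothing with the remaining probability. A *batch* consists of $40m$ independent draws. We take $R=\lceil32\ln(2\omega)\rceil$ independent batches $H_1,\dots,H_R$, and use the same batches for all levels.

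Fix a level $j$, and write $G=G_j$ and $\lambda=\lambda_j$. By (5), every nonempty $S\subseteq G$ satisfies

$$s(S)\le2\lambda\big(|A(S)|-k(S)\big)+2\sum_{e:\,l(e)\notin A(S)}z_e\min\{\lambda,s(S\cap\mathcal F_e)\}. \tag{7}$$

For each batch, define

$$M_r(f)=A(f)\cup\{h_f\}\cup\{l(e):e\in H_r,\ f\in\mathcal F_e\},$$

and consider the following polymatroid on $G$:

$$Q_r=\{v\in8\lambda P(g_{M_r}):\ v_f\le s_f\text{ for all }f\in G\}.$$

The next lemma shows that one batch accommodates a constant fraction of any set of VSs. Its proof needs no union bound over failure sets, which is why the resilience levels do not enter the ratio.

**Lemma 5.** *For every fixed $G'\subseteq G$, we have $\mathbb E\big[\max_{v\in Q_r}v(G')\big]\ge s(G')/8$.*

*Proof.* Let $\Delta=s(G')>0$, and let $O_f$ now denote all options of $f\in G'$. As the draws are revealed, we increase a vector $x\in8\lambda P(g)$ on these options, starting from zero and keeping $x(O_f)\le s_f$. Write $|x|$ for its total weight, so that $|x|\le\Delta$.

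A nonempty set $X$ is *tight* if $x(X)=8\lambda g(X)$, and a *block* is a maximal tight set. Two tight sets that involve a common VS have a tight union. This follows from submodularity if they intersect, and from (4) if they do not. Hence the blocks are disjoint, and each VS is involved in at most one block. Tight sets remain tight as $x$ increases.

To *push* an option $(f,l)$ means to increase its weight until $x(O_f)=s_f$ or the option lies in a tight set. Call $f$ *waiting* if $x(O_f)<s_f/2$. Initially we push every option $(f,h_f)$. From then on, every waiting VS is involved in a block. When $e$ is drawn, we push $(f,l(e))$ for every waiting $f\in\mathcal F_e$ with $l(e)\notin A(f)$.

Only sites in $M_r(f)$ are used, so $v_f=x(O_f)$ defines a vector in $Q_r$. It suffices to show that $\mathbb E|x|\ge\Delta/8$ at the end of the batch.

Consider the state before a draw. Let $U$ be the set of waiting VSs, and let $U_B$ be those involved in block $B$. Define

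$$\gamma_e=\sum_{B:\,l(e)\notin L(B)}\min\{\lambda,s(U_B\cap\mathcal F_e)\}.$$

Apply (7) to each nonempty $U_B$. We have $A(U_B)\subseteq L(B)$ and $k(U_B)\ge k(B)$. Since $z\in Z$, each site of $L(B)\setminus A(U_B)$ contributes at most $2\lambda$ to the right side. Summing over the blocks gives

$$s(U)\le2\lambda\sum_Bg(B)+2\sum_ez_e\gamma_e\le\frac\Delta4+2\sum_ez_e\gamma_e. \tag{8}$$

Now consider the potential

$$\Psi=2|x|+2\lambda\sum_B\big(2g(B)-1\big),\qquad 0\le\Psi\le\frac{5\Delta}{2}.$$

We claim that drawing $e$ increases $\Psi$ by at least $\gamma_e$. Take an old block $B$ with a positive term in $\gamma_e$. If all $f\in U_B\cap\mathcal F_e$ reach $x(O_f)=s_f$, then these VSs increase $2|x|$ by at least $s(U_B\cap\mathcal F_e)$, which pays for the term. Otherwise some push stops at a tight set. Then $B$ lies in a new block $B'$ with $l(e)\in L(B')$, and we call $B$ *extended*.

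Let a new block $B'$ contain $t$ old blocks. Since $x$ only increases, $g(B')$ is at least the sum of their $g$-values. The contribution of $B'$ to the increase of $\sum_B(2g(B)-1)$ is bounded as follows.

- If $t\ge2$, it is at least $t-1\ge t/2$.
- If $t=1$ and the old block $B$ is extended, it is at least 2, because $L(B')\supsetneq L(B)$.
- In all other cases, it is nonnegative.

The second part of $\Psi$ thus increases by at least $\lambda$ per extended block. This proves the claim.

By (8), whenever $s(U)>\Delta/2$, the next draw increases $\Psi$ by at least $\Delta/(8m)$ in expectation. Let $\pi$ be the probability that $s(U)>\Delta/2$ at the end. Since $U$ only shrinks, we obtain $40m\cdot\pi\Delta/(8m)\le5\Delta/2$, so $\pi\le1/2$. With probability at least $1/2$ we therefore have $s(U)\le\Delta/2$, and then $|x|\ge\Delta/4$. □

Serving new VSs with each batch would multiply the required capacity by $R$. We avoid this factor by averaging over the batches, using boosting.

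**Lemma 6.** *In polynomial time one can find a set $G^-\subseteq G$ with $\mathbb E\,s(G^-)\le s(G)/\omega$ such that $G$ is $258\lambda$-sparse for*

$$M(f)=\begin{cases}N(f),&f\in G^-,\\ \bigcup_{r=1}^RM_r(f),&f\in G\setminus G^-.\end{cases}$$

*Proof.* Start with counters $c_f=0$. In round $r$, run the polymatroid greedy algorithm on $Q_r$ in nondecreasing order of $c_f$. Let $v^r$ be its output, and add $v_f^r/s_f$ to $c_f$.

The greedy vector maximizes $v(G')$ simultaneously for all prefixes $G'$ of the order. The weights $e^{-c_f}$ at the start of the round are a nonnegative combination of the indicators of these prefixes, and they are independent of $H_r$. Conditioned on the earlier rounds, Lemma 5 therefore gives

$$\mathbb E\sum_fe^{-c_f}v_f^r\ge\frac\Phi8,\qquad\text{where }\Phi=\sum_fs_fe^{-c_f}.$$

Since $e^{-t}\le1-t/2$ on $[0,1]$, each round multiplies $\mathbb E\Phi$ by at most $15/16$. After the last round, put $G^-=\{f:c_f<R/32\}$. Then

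$$\mathbb E\,s(G^-)\le e^{R/32}\,\mathbb E\Phi\le e^{-R/32}s(G)\le s(G)/\omega.$$

For nonempty $S\subseteq G\setminus G^-$ we have

$$s(S)\le\frac{32}{R}\sum_rv^r(S)\le256\lambda\,g_M(S).$$

For nonempty $S\subseteq G^-$, inequality (7) and $z\in Z$ give $s(S)\le2\lambda g_N(S)=2\lambda g_M(S)$. For a general $S$, we add the two bounds and use the monotonicity of $g_M$. □

**Secondary instances and spare nodes:** We apply Lemma 2 to each $G_j$, with the sets $M(f)$ of Lemma 6. This yields sets $T(f)=A(f)\cup\{\varphi(f)\}$ of exactly $k_f+1$ sites, and each $G_j$ is $259\lambda_j$-sparse for $T$.

Let $H$ be the union of $H_0,H_1,\dots,H_R$. For each VS $f$ in one of the sets $G^-$, we also add to $H$ a configuration at $\varphi(f)$ that can host $f$.

**Proposition 1.** *Suppose that the primary instances are placed, that each $A(f)$ contains the site of the primary instance of $f$, and that the following hold.*

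- *Each $G_j$ has sizes at most $\lambda_j$ and is $259\lambda_j$-sparse for $T$.*
- *The inequalities (6) are satisfied.*
- *For every $f\in\mathcal F_n$ and $l\in T(f)$, some configuration of $H$ at $l$ can host $f$.*

*Then opening additional nodes of cost $O(p(H)+\rho\,\mathrm{Opt})$ gives a standby plan. For any $K$, the activation of the displaced VSs can be computed in polynomial time.*

*Proof.* At each site $l\in T(\mathcal F_n)$, take a largest configuration $e\in H$ at $l$. It can host every $f$ with $l\in T(f)$. Put

$$b_l=520\Lambda_l+s(\varphi^{-1}(l)),$$

and open $\lfloor1+2b_l/\omega_e\rfloor$ spare nodes of configuration $e$. By (1), (6) and $\sigma_l\le\omega_e$, they cost at most

$$2081\,p_e+2\rho\big(2080\,\bar u_l+s(\varphi^{-1}(l))\big).$$

Summing over the sites and using (2) and (6) gives the cost bound.

Now fix $K$. Every nonempty set $S$ of displaced VSs in $G_j$ has $k(S)\ge|K|$, and so

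$$s(S)\le259\lambda_j\big(|T(S)|-k(S)\big)\le259\lambda_j\,|T(S)\setminus K|.$$

By the max-flow min-cut theorem, the displaced VSs of $G_j$ have a fractional assignment to their surviving sites with load at most $259\lambda_j$ per site. The rounding theorem of [12] makes a fractional assignment integral while increasing the load bound by at most the largest size. The load from $G_j$ is thus at most $260\lambda_j$.

Consider all VSs sent to site $l$. Those with $\varphi(f)=l$ have total size at most $s(\varphi^{-1}(l))$. The others have $l\in A(f)$, so their levels satisfy $\lambda_j\le\Lambda_l$, and their total size is at most $260\cdot2\Lambda_l$. The load is therefore at most $b_l$. First-fit packing leaves at most one used node at most half full, so the spare nodes suffice. □

### C. Approximation Ratio Bound

**Theorem 2.** *The SBD algorithm runs in time polynomial in the input length, for arbitrary resilience levels. It always returns a standby plan, and the expected cost of this plan is*

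$$O(\rho+\log\omega)\cdot\mathrm{Opt}.$$

*In particular, SBD is a randomized $O(\rho+\log\omega)$-approximation algorithm for the SRDP problem.*

*Proof.* Feasibility and the running time follow from Lemmas 2–4, Lemma 6 and Proposition 1. By Lemma 3, the primary placement and $H_0$ have expected cost $O(\rho+\log\omega)\,\mathrm{Opt}$.

Condition on the anchors. By Lemma 4, the configurations in the batches have expected cost at most

$$40R\sum_ep_ez_e\le200R\cdot\mathrm{Opt}.$$

Each VS in one of the sets $G^-$ adds a configuration of cost at most $\rho\omega$. As sizes are at least one, Lemma 6 bounds the expected total of these costs by $\rho\,s(\mathcal F)\le\rho\,\mathrm{Opt}$.

Hence $\mathbb E\,p(H)=O(\rho+\log\omega)\,\mathrm{Opt}$. Proposition 1 and (2) complete the proof. □

By Theorem 1, this ratio is optimal up to a constant factor, assuming SSEH and NP $\not\subseteq$ BPP. The next result shows that the term $\log\omega$ is purely computational.

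**Theorem 3.** *Every instance satisfies $\mathrm{Opt}\le\mathrm{Opt}_{sb}\le O(\rho)\cdot\mathrm{Opt}$.*

*Proof.* Keep the nodes and primary instances of the optimal migration plan. Let $H$ be the set of its configurations, so that $p(H)\le\mathrm{Opt}$. Choose anchors $A(f)\subseteq N^*(f)$ that include the site of the primary instance. Lemma 1 then applies with $M=N^*$.

Define the levels from the integral solution constructed in the proof of Lemma 4. Then (6) holds, and $G_j$ is disjoint from $W_j$, so $G_j$ is $\lambda_j$-sparse for $N^*$. Lemma 2 gives sets $T(f)\subseteq N^*(f)$ for which $G_j$ is $2\lambda_j$-sparse. Proposition 1 now gives the result. □

**Unit-size services.** When all $s_f=1$, as in [1], each secondary instance in Theorems 2 and 3 can be tied to one core in advance.

The subsets of $G_j$ that are 1-sparse for $T$ are the independent sets of a matroid, whose polytope is $P(g_T)\cap[0,1]^{G_j}$. This polytope contains the constant vector $1/(259\lambda_j)$. By Edmonds' matroid partition theorem [14, Ch. 42], $G_j$ can be split in polynomial time into at most $259\lambda_j$ independent sets.

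Give each such set $I$ one spare core at every site of $T(I)$, and tie the secondary instances of $I$ to these cores. At site $l$ this uses at most $518\Lambda_l+|\varphi^{-1}(l)|\le b_l$ cores. After any failure, Hall's theorem matches the displaced VSs of $I$ to distinct surviving cores of their own.

## VI. Conclusion

We have given an $O(\rho+\log\omega)$-approximation for joint dimensioning and standby placement under any number of site failures, with heterogeneous sizes and resilience levels. The guarantee holds against designs with free migration. Its order is optimal under SSEH and NP $\not\subseteq$ BPP. For bounded $\rho$ and $\omega$, the ratio is a constant, regardless of the size of the network and the number of failures.

Three questions remain open. Theorem 1 is a computational lower bound, so it does not show that Theorem 3 must depend on $\rho$. Our activation rule uses the whole set of failed sites, and we do not know what can be achieved with less information. Finally, our method does not handle hard limits on the number of nodes at a site.

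## Appendix: Proof of Lemma 3

*Primary instances.* We use a greedy argument in the style of [20]. Let $r_f$ be the number of primary instances of $f$, and put $c_{f,e}=p_{f,e}+p_es_f/\omega_e$. For $H\subseteq\mathcal E$, give site $l\in N(f)$ the weight

$$\min\{c_{f,e}+p_e\mathbf 1[e\notin H]:\ l(e)=l,\ f\in\mathcal F_e\}.$$

Let $\kappa(H)$ be the sum, over all $f$, of the $r_f$ smallest site weights. If $n_{f,\theta}(H)$ counts the sites of weight at most $\theta$, then

$$\kappa(H)=\sum_f\int_0^\infty\big(r_f-\min\{r_f,n_{f,\theta}(H)\}\big)\,d\theta.$$

Each $n_{f,\theta}$ is a constant plus a coverage function, so $\kappa$ is nonincreasing and supermodular. The configurations $H^*$ of the optimal migration plan satisfy $p(H^*)\le\mathrm{Opt}$ and $\kappa(H^*)\le\mathrm{Opt}$. Since $p_e\le\omega c_{f,e}$, the primary placement of that plan also shows that $\kappa(\emptyset)\le(1+\omega)\mathrm{Opt}$.

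Starting from the empty set, add all configurations one at a time. Always choose one that maximizes $\Delta_e/p_e$, where $\Delta_e$ is the resulting decrease of $\kappa$. While $\kappa(H)>2\,\mathrm{Opt}$, supermodularity and comparison with $H^*$ give

$$p_e\le\mathrm{Opt}\cdot\frac{\Delta_e}{\kappa(H)-\mathrm{Opt}}.$$

The last such step costs at most $2\,\mathrm{Opt}$. During the earlier ones, $\kappa(H)-\mathrm{Opt}$ stays between $\mathrm{Opt}$ and $\omega\,\mathrm{Opt}$, so they cost at most $\mathrm{Opt}\ln\omega$ in total. The best prefix $H$ of the greedy order therefore satisfies

$$p(H)+\kappa(H)\le(4+\ln\omega)\mathrm{Opt}.$$

Assign the primary instances to the configurations that attain $\kappa(H)$, and pack them by first fit. A configuration $e$ with load $b>0$ needs at most $1+2b/\omega_e$ nodes. The placement thus costs at most $2(p(H)+\kappa(H))$.

*The set $H_0$.* Minimize $\sum_ep_ez_e$ over $z\in Z$, subject to

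$$\sum_{e:\,f\in\mathcal F_e}z_e\ge k_f+1\quad\text{for all }f\in\mathcal F_n.$$

The indicator of one largest configuration at each site used by the optimal migration plan is feasible, so the value is at most $\mathrm{Opt}$.

Let $\beta=\lceil8\ln(2\omega)\rceil$. At each site, list the configurations by nonincreasing capacity, and draw an independent uniform threshold in $(0,1]$. Select the first configuration, if any, at which $\beta$ times the prefix sum of $z$ reaches the threshold. Configuration $e$ is selected with probability at most $\beta z_e$, so the expected cost is at most $\beta\,\mathrm{Opt}$.

Fix $f\in\mathcal F_n$. The configurations at site $l$ that can host $f$ form a prefix of the list, of total weight $a_l\le1$. One of them is selected with probability $\min\{1,\beta a_l\}$. Put

$$t=k_f+1-|\{l:\beta a_l\ge1\}|.$$

If $t\le0$, then $f$ has enough sites. Otherwise, the sites with $\beta a_l<1$ supply at least $\beta t$ sites in expectation. By the Chernoff bound, they supply fewer than $t$ with probability at most $e^{-\beta t/8}\le(2\omega)^{-t}$. The expected number of missing sites is therefore at most $t(2\omega)^{-t}\le1/\omega$.

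For each missing site, add a configuration that can host $f$ at a further site of $N(f)$, at cost at most $\rho\omega$. Over all VSs, this costs at most $\rho|\mathcal F_n|\le\rho\,\mathrm{Opt}$ in expectation. Adding the configurations of the primary instances gives $H_0$. □
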